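# The Price of Creativity: An Exact Limit for Diversity Rewards Computed from a Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel penalties, repetition penalties and inverse-frequency rewards protect diversity by comparing the rollouts in a batch. We determine how much protection any such reward can give. Our setting is softmax policy gradient over $m$ equally good strategies, with batch size $B$ and centered advantages that are arbitrary functions of the batch. We prove three results. (i) A rule that learns at rate $\eta$ sustains an effective number of at most $\widetilde O(B^3/\eta^2)$ strategies, which is tight up to logarithms. (ii) Below this capacity, the least achievable imbalance between strategies is asymptotically
$$\eta\sqrt{\frac{m}{2B(B-1)(B-2)}}.$$
The pairwise kernel of Distributional Creative Reasoning attains this value, including the constant. (iii) The optimal kernel weight is of order $\sqrt{mB}$. Under the uniform tuning condition proposed for that kernel, the capacity is only $\widetilde O(B/\eta)$.

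## 1 Introduction

**Diversity rewards are estimated from small batches.** Ruiz Luyten and van der Schaar (2026) propose Distributional Creative Reasoning (DCR) as a remedy for diversity collapse. Its distinctive ingredient is a kernel penalty $-\lambda\beta\,p^\top Kp$, which discourages concentration on similar solutions. They prove that the exact gradient flow converges to a unique diverse policy, and they suggest estimating the penalty by a U-statistic on each batch.

**Why sampling matters.** When there are many more strategies than rollouts, a batch rarely contains the same strategy twice. It then carries little evidence about which strategies are over-represented. Meanwhile, each noisy reward moves the policy. A larger penalty makes more use of the evidence, but it also adds noise.

**The central question.**

> *At a given learning rate and batch size:*
> 1. *how many strategies can any diversity reward sustain,*
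> 2. *can a richer reward improve on a pairwise kernel, and*
> 3. *how large should the kernel weight be?*

**Our answer.** We prove one lower bound for all centered rules that compute their advantages from the current batch. A rule may use any kernel, determinant, set-level judge or schedule. A plain pairwise kernel matches the bound.

**Contributions.**

1. **A capacity law.** The sustainable number of strategies is $B^3/\eta^2$, up to logarithms (Theorems 4.1 and 5.1).
2. **The exact trade-off.** We find the asymptotic frontier between learning rate and imbalance, and show that the DCR kernel lies on it (Theorem 5.2).
3. **A tuning rule.** We give the optimal weight, and prove that the uniform condition $2\lambda\beta\Delta_K<1$ loses a polynomial factor for every kernel (Proposition 5.3).

**Road-map.** Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 state the lower and upper bounds. Section 6 concludes, and the appendices contain the proofs.

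## 2 Related Work

**Diversity rewards within a group.** Besides DCR, proposals include repetition penalties (Song et al., 2025), inverse-frequency scaling (Sinha et al., 2026) and Gini rewards (Mohri et al., 2026). Closest to our update is Gao et al. (2026). They compute the expected effect of group-dependent rewards and derive the leave-one-out estimator that we use, including its factor $B-2$. Hwang and Hwang (2026) find thresholds at which exploration stabilizes the expected flow. These results concern expected updates and their equilibria.

**Collapse under sampling noise.** Ruiz Luyten and van der Schaar (2026) and Rad et al. (2026) model batch noise by a Wright–Fisher diffusion. Huang et al. (2026) show that a fixed divergence penalty fails when reward gaps are large. In population genetics, the number of types that a given selection mechanism maintains against drift goes back to Kimura and Crow (1964).

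**Limits of feedback.** Our lower bound compares a process with a time reversal, an idea from stochastic thermodynamics (Crooks, 1999; Sagawa and Ueda, 2010). Touchette and Lloyd (2000) and Lestas et al. (2010) bound noise suppression by the information available to a controller. Collisions are the classical signal in uniformity testing (Goldreich and Ron, 2000; Paninski, 2008). Our upper bound uses an exponential drift argument in the style of Hajek (1982).

**This work.** We optimize over the reward mechanism and its strength, for the discrete stochastic update. We know of no earlier lower bound for this whole class, or of a proof that any member is optimal.

## 3 Batch Rules

### 3.1 Strategies and Updates

Fix a prompt with $m\ge2$ strategies and a batch size $B\ge3$. A strategy is a lump of traces, and a rollout of strategy $i$ is correct with probability $u_i$. The policy is $p=\operatorname{softmax}(\theta)$, started at $\theta_0=0$.

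A batch $Z=(Y_j,R_j)_{j\le B}$ consists of independent draws $Y_j\sim p$ with rewards $R_j\sim\mathrm{Bernoulli}(u_{Y_j})$. Our instance is $u_i=1/2$ for all $i$. No strategy deserves to be dropped, and training starts perfectly balanced.

**Definition 3.1.** A *batch rule* is a sequence of maps $a_t$ from batches to $\mathbb R^B$ with $\sum_j a_{t,j}=0$. It updates
$$\theta_{t+1}=\theta_t+W_t,\qquad W_t=\sum_j a_{t,j}(Z_t)\,\nabla_\theta\log p_t(Y_j)=\sum_j a_{t,j}(Z_t)\,e_{Y_j}.$$

This covers an on-policy GRPO step (Shao et al., 2024) without a KL term, under any shaping computed from the batch. Division by the group's standard deviation is allowed.

It also covers the DCR kernel. Write $b=\lambda\beta\ge0$ and $J(p)=u^\top p-b\,p^\top Kp$, with $K$ symmetric. Let $\widehat J$ be the U-statistic for $J$, and let $\widehat J_{-j}$ omit rollout $j$. The *kernel rule* with step size $h>0$ is
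$$a_j=h(\widehat J-\widehat J_{-j})=\frac{h}{B-1}\Big(\tilde R_j-\frac1B\sum_{j'}\tilde R_{j'}\Big),\qquad \tilde R_j=R_j-\frac{2b}{B-2}\sum_{j'\ne j}K_{Y_jY_{j'}}. \tag{1}$$
Since $\widehat J_{-j}$ is independent of rollout $j$, we have $\mathbb E[W\mid\theta]=h\nabla_\theta J$.

### 3.2 Measuring Learning and Diversity

A rule that ignores rewards stays balanced forever, so a lower bound must require learning. We measure how strongly each logit responds to its own success probability:
$$\eta_t=\mathbb E\sum_i\frac{\partial}{\partial u_i}\mathbb E_u[W_{t,i}\mid\theta_t]\Big|_{u=1/2},\qquad \bar\eta=\frac1T\sum_{t<T}\eta_t .$$
We call $\bar\eta$ the *effective learning rate*.

We measure concentration by the fixation index $F(p)=\sum_ip_i^2$, whose reciprocal is the effective number of strategies. Suppose a rule is unbiased for $h\nabla_\theta(u^\top p+\mathcal D[p])$, with any regularizer $\mathcal D$ that does not depend on $u$. Then
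$$\eta_t=h\,(1-\mathbb EF(p_t)). \tag{2}$$
So $\bar\eta$ is essentially the step size while the policy is diverse.

Near the uniform policy we use the *imbalance*
$$\mathcal I=\chi_2+2\chi_3,\qquad \chi_n=\frac1m\sum_i|mp_i-1|^n .$$
Here $\chi_2=mF-1$. The cubic term is negligible when all $mp_i$ are close to $1$, and it accounts for rare large deviations.

Write $\langle f\rangle=\frac1T\sum_{t=1}^T\mathbb Ef(\theta_t)$. Let $M\ge1$ bound all $\|W_t\|_\infty$, and set
$$\ell=\log(Bm),\qquad \delta_T=\frac{4Bm\,(M+\log(BT))}{T},\qquad \kappa(\eta)=\eta\sqrt{\frac{m}{2B(B-1)(B-2)}} .$$
The bound $M$ is arbitrary. It enters only through $\delta_T$, which tends to zero as $T$ grows.

## 4 Collapse Under Every Batch Rule

### 4.1 Why Only Collisions Help

The idea is as follows. A centered update preserves the mean logit of the distinct strategies in its batch. If no strategy is repeated, the batch is therefore as likely after the update as before, apart from a normalizer that telescopes over time. Such updates cannot systematically concentrate the law of the logits. The randomness injected by learning must be removed through repeated pairs, of which a batch has $\binom B2F$ on average. Lemma A.3 makes this accounting precise.

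### 4.2 The Lower Bounds

**Theorem 4.1 (Diversity capacity, cf. Appendix B.1).** *Let $0<\eta\le4\ell$. Every batch rule with $\bar\eta\ge\eta$ satisfies*
$$\langle F\rangle\ \ge\ \frac{\eta^2}{8B^3\ell^3}-\delta_T .$$

The long-run effective number of strategies, $1/\langle F\rangle$, is thus at most $8B^3\ell^3/\eta^2$, however large the diversity weight. Below this capacity there is still a cost.

**Theorem 4.2 (Unavoidable imbalance, cf. Appendix B.2).** *If $m\ge B^3$, every batch rule satisfies*
$$\big(1+B^4\ell\,m^{-2/3}\big)\,\langle\mathcal I\rangle\ \ge\ \kappa(\bar\eta)-m\,\delta_T .$$

**Scope note.** The theorems concern tabular softmax policies with noisy rewards and centered advantages. A rule may know the identity and content of each strategy. It may not read the current probabilities or remember earlier batches. The bounds therefore apply to DCR's kernel term and its possible replacements. They do not apply to its entropy and KL terms, which read $\log p$, or to replay buffers and optimizer state.

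## 5 The Creativity Kernel Attains the Limit

### 5.1 The Optimal Weight

Take the ungated kernel $K=I$, which tests whether two rollouts use the same strategy, with weight
$$b^\star=\sqrt{\frac{mB(B-2)}{32(B-1)}}.$$
Near the uniform policy, this choice makes the penalty's sampling variance equal to the reward's, to leading order.

**Theorem 5.1 (Achievability, cf. Appendix C).** *For each integer $A\ge1$ there are $c_A,C_A>0$ with the following property. Let $m\ge B^3$ and $\kappa=\kappa(h)\le c_A/\log m$. Run (1) with $K=I$ and $b=b^\star$ for $T\le m^A$ steps. Then:*

1. *With probability at least $1-m^{-A}$, $\|\theta_t\|_\infty\le C_A\sqrt{\kappa\log m}$ for all $t\le T$.*
2. *The learning rate satisfies $\bar\eta\ge h(1-3/m)$, and*
$$\langle\mathcal I\rangle\le\Big(1+C_A\big(\sqrt{\kappa\log m}+B^2/m+1/T\big)\Big)\kappa+m^{-2A}.$$

The hypothesis on $\kappa$ reads $m\log^2m\lesssim B^3/h^2$. In this range every strategy keeps probability $\Theta(1/m)$ throughout training, with high probability. Hence Theorem 4.1 is tight up to logarithms.

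### 5.2 Synthesis: The Exact Trade-off

Let $\mathcal I^\star$ be the infimum of $\langle\mathcal I\rangle$ over batch rules with $\bar\eta\ge\eta$ and $\|W_t\|_\infty\le m$.

**Theorem 5.2 (Reasoning–creativity frontier).** *Fix $A\ge1$. Let $m\to\infty$ with*
$$3\le B\le m^{1/7},\qquad m^{-A}\le\kappa(\eta)=o(1/\log m),\qquad m^{A+4}\le T\le m^{O(1)}.$$
*Then*
$$\boxed{\ \mathcal I^\star=(1+o(1))\ \eta\sqrt{\frac{m}{2B(B-1)(B-2)}}\ }$$
*and the kernel rule with $K=I$ and $b=b^\star$ attains this value.*

*Proof.* In Theorem 4.2, $B^4\ell m^{-2/3}\to0$ and $m\delta_T=O(Bm^{-A-1})=o(\kappa)$. For the upper bound, apply Theorem 5.1 with $h=\eta/(1-3/m)$ and a sufficiently large exponent. This rule has $\|W_t\|_\infty\le2B^2\kappa(h)\le m$, by (12) below. ∎

In this regime no higher-order batch reward improves on the pairwise kernel, even by a constant factor.

### 5.3 The Cost of Uniform Tuning

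To suppress incorrect traces, Ruiz Luyten and van der Schaar give two conditions. Their equilibrium condition is $2b(Kp^\star)_c<1$. The weight $b^\star$ satisfies it, since $2b^\star/m\le\sqrt{B/(8m)}$.

Their Appendix I also gives the policy-independent condition $2b\Delta_K<1$, where $\Delta_K=\max_{i,k}\|K_{i\cdot}-K_{k\cdot}\|_\infty$. This condition is costly.

**Proposition 5.3 (cf. Appendix D).** *For every symmetric $K$, if $2b\Delta_K\le1$ and $h\le1/B$, then rule (1) satisfies, with $M=1$,*
$$\langle F\rangle\ \ge\ \frac{h}{512\,B\ell^2}-\frac{\delta_T}{8h}.$$

The capacity falls from $B^3/h^2$ to at most $B/h$, up to logarithms.

## 6 Concluding Insights

For $K=I$ and any $b>0$, the objective $J$ is maximized by the uniform policy, for every $m$. Whether training can stay near that policy depends on the batch size and the learning rate. Among batch rules, the quadratic form of DCR is already asymptotically optimal, and the available gain lies in its weight. The corresponding frontier for rules with memory or uncentered advantages remains open.

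### 6.1 Testable Predictions

The tabular results suggest three predictions, which we have not tested on language models.

1. With a retuned kernel, doubling a large group size multiplies the sustainable number of strategies by about eight.
2. Halving the learning rate multiplies it by about four.
3. The best kernel weight grows as the square root of the number of strategies.

## A Time Reversal for Batch Rules

### A.1 Notation

Let $\sigma_j=2R_j-1$. These are independent uniform signs, independent of the $Y_j$. A batch has probability
$$P_\theta(z)=(2m)^{-B}\exp\Big(\sum_j\theta_{y_j}-B\psi(\theta)\Big),\qquad \psi(\theta)=\log\Big(\frac1m\sum_ie^{\theta_i}\Big).$$
Updates preserve $\sum_i\theta_i=0$, so $\psi(\theta_t)\ge0=\psi(\theta_0)$.

For a given batch, let $N_i$ count strategy $i$. Let $S=\{i:N_i>0\}$, let $D=|S|$, and let $\Pi=\sum_i\binom{N_i}2$ count the repeated pairs. Define
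$$\bar\theta_S=\frac1D\sum_{i\in S}\theta_i,\qquad d_i=\theta_i-\bar\theta_S,\qquad G(\theta,z)=\sum_jd_{y_j},\qquad L(\theta,z)=\sum_j\sigma_jd_{y_j}.$$

Differentiating the reward likelihood gives $\eta_t=2\,\mathbb E\sum_j\sigma_jW_{t,Y_j}$. The update leaves $\bar\theta_S$ unchanged, and $\mathbb EL(\theta_t,Z_t)=0$. Therefore
$$\eta_t=2\,\mathbb EL(\theta_{t+1},Z_t). \tag{3}$$

### A.2 The Reversal Inequality

**Lemma A.1.** *Let $q(\cdot\mid\theta)$, for $\theta\in\mathbb R^m$, be probability distributions on batches. Suppose each $\log q(z\mid\cdot)$ is $6B$-Lipschitz in $\|\cdot\|_\infty$. Then*
$$\mathbb E\sum_{t<T}\log\frac{q(Z_t\mid\theta_{t+1})}{P_{\theta_t}(Z_t)}+B\,\mathbb E\psi(\theta_T)\le T\delta_T .$$

*Proof.* For a fixed endpoint $\phi$, set
$$q_\phi(z_0,\dots,z_{T-1})=\prod_{t<T}q\Big(z_t\ \Big|\ \phi-\sum_{t<t'<T}W_{t'}(z_{t'})\Big).$$
Summing over $z_0$, then $z_1$, and so on shows that $q_\phi$ has total mass one.

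Given a sequence of batches, obtain $\phi$ by rounding $\theta_T$ toward zero on the grid $(BT)^{-1}\mathbb Z^m$. There are at most $(3MBT^2)^m$ possible values of $\phi$. The Lipschitz bound gives $\prod_tq(z_t\mid\theta_{t+1})\le e^6q_\phi(z_0,\dots,z_{T-1})$. By Jensen's inequality,
$$\mathbb E\sum_t\log\frac{q(Z_t\mid\theta_{t+1})}{P_{\theta_t}(Z_t)}\le\log\sum_{z_0,\dots,z_{T-1}}\prod_tq(z_t\mid\theta_{t+1})\le6+m\log(3MBT^2).$$

Next, $p_i\le e^{\theta_i}/m$. For $v\ge0$, a batch therefore contains a strategy with logit below $-v$ with probability at most $Be^{-v}$. No logit can fall below $-v-M$ without such a batch. A union bound over time and integration over $v$ give
$$\mathbb E\big[-\min_i\theta_{T,i}\big]\le M+\log(BT)+1 .$$
Finally, $\psi(\theta_T)\le\max_i\theta_{T,i}\le-m\min_i\theta_{T,i}$. Add the two estimates, using $Bm\ge6$ and $\log(3MBT^2)\le2(M+\log(BT))$. ∎

### A.3 The Collision and Reward Terms

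For $s>0$ define
$$\mathcal C(\theta)=\mathbb E_\theta\big[e^{-G}-1+G\big],\qquad \mathcal R_s(\theta)=\mathbb E_\theta\Big[e^{-G}\Big(\prod_j\cosh(sd_{Y_j})-1\Big)\Big].$$

**Lemma A.2.** *We have $\mathbb E_\theta[e^{-G}\mid S]\le1$. Moreover, for $r\ge sB$,*
$$\prod_j\cosh(sd_{y_j})-1\le\frac{s^2}{r^2}\sum_j\big(\cosh(rd_{y_j})-1\big), \tag{4}$$
$$\mathcal R_s\le\frac{s^2}{r^2}\,\mathbb E_\theta\Big[\frac BD\sum_{i\in S}\big(\cosh(rd_i)-1\big)\Big]. \tag{5}$$

*Proof.* The weight
$$P_\theta(z)e^{-G}=(2m)^{-B}\exp\big(B\bar\theta_S-B\psi(\theta)\big) \tag{6}$$
is the same for all batches with a given $S$. Under the uniform distribution on these batches, each $y_j$ is uniform on $S$, so $G$ has mean zero. Hence $e^G$ has mean at least one. Their total weight (6) is therefore at most their total probability, which is the first claim.

Let $\Sigma$ be a sum of $B$ independent signs. The power series gives $\cosh(\alpha x)-1\le\alpha^2(\cosh x-1)$ for $|\alpha|\le1$. Taking $\alpha=s\Sigma/r$ yields
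$$\cosh^B(sd)-1=\mathbb E\cosh(sd\Sigma)-1\le\frac{s^2B}{r^2}(\cosh(rd)-1).$$
By AM–GM, $\prod_j\cosh(sd_{y_j})\le\frac1B\sum_j\cosh^B(sd_{y_j})$, and (4) follows. To obtain (5), sum (4) against the weights (6), using the uniformity of each $y_j$ and the first claim. ∎

**Lemma A.3.** *For every batch rule and $0<s\le1$,*
$$\frac s2\,\bar\eta\le\langle\mathcal C+\mathcal R_s\rangle+\delta_T .$$

*Proof.* Take $q(z\mid\theta)=P_\theta(z)e^{-G+sL}/\mathcal N(\theta)$, where $\mathcal N$ normalizes. By (6), $q\propto\exp(B\bar\theta_S+sL)$. This exponent is $3B$-Lipschitz, so Lemma A.1 applies.

Since the update preserves $\bar\theta_S$, (6) also gives
$$\log\frac{q(Z_t\mid\theta_{t+1})}{P_{\theta_t}(Z_t)}=sL(\theta_{t+1},Z_t)-G(\theta_t,Z_t)-\log\mathcal N(\theta_{t+1})-B\big(\psi(\theta_{t+1})-\psi(\theta_t)\big).$$
Put $\bar G(\theta)=\mathbb E_\theta G$. Summing over $t$, and using (3) and Lemma A.1, we get
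$$\frac s2\,T\bar\eta\le\sum_{t=0}^{T-1}\mathbb E\bar G(\theta_t)+\sum_{t=1}^T\mathbb E\log\mathcal N(\theta_t)+T\delta_T .$$
We have $\bar G(0)=0$, and $\bar G\ge0$ by Lemma A.2 and Jensen's inequality. So the first sum is at most the sum over $1\le t\le T$. Finally, $\bar G+\log\mathcal N\le\bar G+\mathcal N-1=\mathcal C+\mathcal R_s$. ∎

Lemma A.3 can be averaged over an independent random seed. Theorems 4.1 and 4.2 therefore hold for randomized rules too.

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1

Let $V=\sum_j1/p_{Y_j}$. Then $|d_i|\le\log V$ for $i\in S$. Also
$$\mathbb EV=Bm,\qquad \mathbb E[V\mid Y_1=Y_2]=2/F+(B-2)m\le Bm .$$
Since $G=\sum_{i\in S}(N_i-1)d_i\le\Pi\log V$, Lemma A.2 and Jensen's inequality give
$$\mathcal C\le\mathbb E_\theta G\le\binom B2F\ell .$$

By concavity, $\mathbb EV^{1/\ell}\le e$. Using $\cosh x-1\le(e^{|x|}-1)/2$, we obtain
$$\mathbb E_\theta\max_{i\in S}\big(\cosh(d_i/\ell)-1\big)\le\frac{e-1}2\le1. \tag{7}$$
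Thus (5) with $r=1/\ell$ gives $\mathcal R_s\le s^2B\ell^2$ whenever $s\le1/(B\ell)$. Lemma A.3 with $s=\eta/(4B\ell^2)$ yields
$$\frac{\eta^2}{16B\ell^2}\le\frac{B^2\ell}2\langle F\rangle+\delta_T .$$
Divide by $B^2\ell/2\ge1$. ∎

### B.2 Proof of Theorem 4.2

Set
$$c_0=\frac{B(B-2)}{4m},\qquad s^2=\frac{2c_0}{B-1}.$$
Then $sB\le1$, because $m\ge B^3$.

**Preliminary estimates.** From $mp_{\max}\le1+(m\chi_3)^{1/3}$ and $\chi_2\le\chi_3^{2/3}$ we get
$$p_{\max}\,\chi_2\le m^{-2/3}\,\mathcal I. \tag{8}$$
Let $X=mp_Y$ with $Y\sim p$, and let $\Gamma=\operatorname{Cov}(X,\log X)$. Since $\mathbb EX=1+\chi_2\ge1$ and $\mathbb E\log X\ge0$, we have $\Gamma\le\mathbb E[(X-1)\log X]$. On $(0,m]$,
$$\frac{x\log x}{x-1}\le\min\Big\{\frac{1+x}2,\ 1+\log m\Big\}.$$
It follows that
$$\Gamma\le\min\{\chi_2+\chi_3/2,\ \ell\chi_2\}. \tag{9}$$

**The reward term.** Let $\Sigma_\pm=\sum_{i\in S}e^{\pm d_i}$. Both are at least $D$. Expanding $(\Sigma_+-D)(\Sigma_--D)\ge0$ gives
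$$\sum_{i\in S}(\cosh d_i-1)\le\frac{\Sigma_+\Sigma_--D^2}{2D}=\frac1D\sum_{\substack{i<k\\ i,k\in S}}\frac{(p_i-p_k)^2}{2p_ip_k}.$$
Apply (5) with $r=1$, and bound $\mathbf 1\{i,k\in S\}$ by $N_iN_k$. This gives
$$\mathcal R_s\le\frac{s^2(B-1)}2\sum_{i<k}(p_i-p_k)^2\ \mathbb E\Big[\frac{B^2}{D^2}\ \Big|\ Y_1=i,\ Y_2=k\Big].$$
Under the conditioning, $D\ge2$ and $\Pr(D<B)\le\binom B2p_{\max}$. The expectation is thus at most $1+B^4p_{\max}/8$. Since $\sum_{i<k}(p_i-p_k)^2=\chi_2$, (8) gives
$$\mathcal R_s\le c_0\big(\chi_2+\tfrac18B^4m^{-2/3}\mathcal I\big). \tag{10}$$

**Batches with one repeat.** Put $n=B-1$ and $\omega=1/n$. Let $X_1,\dots,X_n$ be independent copies of $X$, with geometric mean $g$.

If $D=B-1$ and $i$ is the repeated strategy, then $G=d_i$. Choose the two repeated positions and then the $n$ distinct strategies. The integrand of $\mathcal C$ is nonnegative, so dropping distinctness can only increase the sum. These batches therefore contribute at most $\binom B2H/m$ to $\mathcal C$, where
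$$H=\mathbb E\big[g-X_1+X_1\log(X_1/g)\big]=(\mathbb EX^\omega)^n-\mathbb EX+(1-\omega)\Gamma .$$
We claim that
$$(\mathbb EX^\omega)^n-\mathbb EX\le\frac{1-\omega}2\,(3\chi_3-\chi_2). \tag{11}$$
The left side is nonpositive, so we may assume $\chi_3<\chi_2$. Since $\chi_2^{3/2}\le\chi_3$, this forces $\chi_2<1$.

For $v\ge-1$,
$$(1+v)^{1+\omega}\le1+(1+\omega)v+\frac{\omega(1+\omega)}2v^2+\frac{\omega(1-\omega)}2|v|^3 .$$
For $v\ge0$ this holds because the third derivative is negative. For $v\le0$, the binomial terms of order at least three are nonnegative. Evaluating at $v=-1$ shows that their absolute coefficients sum to $\omega(1-\omega)/2$.

Averaging over $v=mp_i-1$ gives $\mathbb EX^\omega\le1+\omega\mu$, where
$$\mu=\frac{1+\omega}2\chi_2+\frac{1-\omega}2\chi_3\le\chi_2<1 .$$
The binomial theorem gives $(1+\omega\mu)^n\le1+\mu+(1-\omega)\mu^2$. Also $\mu^2\le\chi_2^{3/2}\le\chi_3$. This proves (11).

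By (9) and (11), $H\le\frac{1-\omega}2(\chi_2+4\chi_3)$. Batches with one repeat thus contribute at most $c_0(\chi_2+4\chi_3)$.

**Batches with several repeats.** Let $E=\{D\le B-2\}$. By Lemma A.2, this event contributes at most $\mathbb E[G;E]$ to $\mathcal C$. Write
$$G=\frac1D\sum_{\substack{i<k\\ i,k\in S}}(N_i-N_k)(\theta_i-\theta_k).$$

Fix two strategies with $p_i>p_k$. Match each batch having $N_i>N_k\ge1$ with the batch in which $i$ and $k$ are exchanged. The exchange preserves $S$, reverses the sign of this pair's term, and multiplies the probability by $(p_k/p_i)^{N_i-N_k}$. Now use
$$1-(p_k/p_i)^{N_i-N_k}\le(N_i-N_k)(1-p_k/p_i),\qquad (N_i-N_k)^2\le N_i(N_i-1)N_k,\qquad D\ge2 .$$
The pair contributes at most
$$\tfrac12(\theta_i-\theta_k)(1-p_k/p_i)\ \mathbb E\big[N_i(N_i-1)N_k;E\big].$$

Given $Y_1=Y_2=i$ and $Y_3=k$, the event $E$ requires a further repeat. The last expectation is therefore at most $B^3p_i^2p_k\binom B2p_{\max}$. We sum over pairs, using
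$$\sum_{i<k}p_ip_k(p_i-p_k)(\theta_i-\theta_k)=\Gamma/m .$$
With (8), (9) and $c_0\ge B/(4m)$, this gives
$$\mathbb E[G;E]\le\frac{B^5}{4m}\,p_{\max}\Gamma\le c_0B^4\ell\,m^{-2/3}\,\mathcal I .$$

**Conclusion.** Adding (10) and the two contributions to $\mathcal C$,
$$\mathcal C+\mathcal R_s\le2c_0\big(1+B^4\ell\,m^{-2/3}\big)\mathcal I .$$
Apply Lemma A.3 and divide by $2c_0$. The theorem follows from $s\bar\eta/(4c_0)=\kappa(\bar\eta)$ and $1/(2c_0)\le m$. ∎

## C Proof of Theorem 5.1

Implicit constants in this appendix are absolute.

### C.1 Drift and Noise

For $K=I$ and $b=b^\star$, rule (1) is $W=w\xi-c\zeta$, where
$$\xi=\sum_j\sigma_j\Big(e_{Y_j}-\frac NB\Big),\qquad \zeta=\sum_j(N_{Y_j}-1)\Big(e_{Y_j}-\frac NB\Big),\qquad w=\frac h{2(B-1)},\qquad c=\frac{B\kappa}{2(B-1)}.$$
Put $\gamma=2b^\star h=B(B-2)\kappa/2$. Then $(B-1)w^2=\gamma\kappa/m$, and $w,c\le\kappa$.

If every count is at most $n$, then $|\xi_i|\le2n$ and $|\zeta_i|\le n(n-1)$. Hence
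$$\|W\|_\infty\le2n^2\kappa. \tag{12}$$

Suppose $\|\theta\|_\infty\le\rho\le1/4$, and write $\epsilon=\rho+B^2/m$. Then $p_i\le2/m$. Since the logits sum to zero, $mp_i=1+\theta_i+O(\rho^2)$ and $mF=1+O(\rho^2)$. Unbiasedness gives
$$\mathbb E_\theta W_i=-\gamma p_i(p_i-F)=-\frac\gamma{m^2}\big(\theta_i+O(\rho^2)\big). \tag{13}$$

The vector $\xi$ has mean zero given the strategies, and
$$\mathbb E\xi_i^2=\mathbb E[N_i-N_i^2/B]=(B-1)p_i(1-p_i).$$
The vector $\zeta$ is the sum of $2(e_{Y_j}-N/B)$ over repeated pairs $j<j'$. Cauchy–Schwarz gives
$$\mathbb E\zeta_i^2\le\binom B2\,\mathbb E\Big[\mathbf 1\{Y_1=Y_2\}\ \Pi\cdot4\big(\mathbf 1\{Y_1=i\}-N_i/B\big)^2\Big].$$
We split the expectation into two cases.

- If $Y_1=Y_2=i$, then $N_i\ge2$ and $\Pi$ has conditional mean at most $1+B^2/m$. This contributes at most $\frac{4(B-2)^2}{B^2m^2}(1+O(\epsilon))$.
- If $Y_1=Y_2\ne i$, expand $N_i^2$ over single positions and ordered pairs of positions. This contributes at most
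$$\frac{4F}{B^2}\Big[(B-2)p_i\Big(1+\frac{B^2}m\Big)+(B-2)^2p_i^2\Big(2+\frac{B^2}m\Big)\Big]=\frac{4(B-2)}{B^2m^2}(1+O(\epsilon)).$$

Thus $w^2\mathbb E\xi_i^2$ and $c^2\mathbb E\zeta_i^2$ are each at most $(1+O(\epsilon))\gamma\kappa/m^2$, and
$$\mathbb E_\theta W_i^2\le\frac{2\gamma\kappa}{m^2}(1+O(\epsilon)). \tag{14}$$

### C.2 Confinement

Let $C_1\ge1$ be a large absolute constant. Set
$$n=6A+3,\qquad \rho^2=2C_1(2A+3)\,\kappa\log m,\qquad \nu=\frac\rho{C_1\kappa}.$$
Choose $c_A$ so that $\rho$ is below both $1/(2n^2)$ and a small absolute constant. Let $\tau$ be the first time that $\|\theta_t\|_\infty>\rho$.

Call a batch *good* if $B-D<n$. Before $\tau$, each rollout repeats an earlier one with conditional probability at most $2B/m$. A batch is therefore bad with probability at most
$$\binom Bn(2B/m)^n\le(B^2/m)^n\le m^{-2A-1}.$$
On a good batch, (12) gives $\nu|W_i|\le1$.

We have $e^x\le1+x+x^2$ for $|x|\le1$, and the right side is positive for all $x$. So (13) and (14) give, before $\tau$,
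$$\mathbb E_\theta\big[e^{\pm\nu W_i};\text{good}\big]\le1\pm\nu\mathbb E_\theta W_i+\nu^2\mathbb E_\theta W_i^2\le1+\frac{\gamma\nu}{m^2}\Big(\frac\rho2\mp\theta_i\Big).$$
Here the error $O(\rho^2+\rho/C_1)$ has been bounded by $\rho/2$.

Fix $i$ and a sign. Let $\Phi_t=\exp(\pm\nu\theta_{t\wedge\tau,i})$, set permanently to zero once a bad batch occurs before $\tau$. If $\pm\theta_{t,i}\ge\rho/2$, its conditional mean does not increase. Otherwise, for $t<\tau$, we have $\Phi_{t+1}\le e^{\nu\rho/2+1}$. Hence $\mathbb E\Phi_T\le1+Te^{\nu\rho/2+1}$.

Markov's inequality and a union bound over coordinates and signs give
$$\Pr(\tau\le T)\le m^{-A-1}+8m^{A+1}e^{-\nu\rho/2}=m^{-A-1}+8m^{-A-2}\le m^{-A}.$$
This proves part 1.

### C.3 Average Imbalance

Apply C.2 with $2A+3$ in place of $A$, adjusting $c_A$ and $C_A$. Then $\mathbb EF(p_t)\le3/m$ for $t\le T$, and (2) gives $\bar\eta\ge h(1-3/m)$.

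Before $\tau$, the mean value theorem for the logarithm gives
$$\theta^\top\mathbb E_\theta W=-\gamma\sum_{i<k}p_ip_k(p_i-p_k)(\theta_i-\theta_k)\le-\gamma\,\frac{p_{\min}^2}{p_{\max}}\,\chi_2=-\frac\gamma m(1-O(\rho))\,\chi_2 .$$
Together with (14), this yields
$$\mathbb E\big[\|\theta_{t+1}\|_2^2-\|\theta_t\|_2^2\ \big|\ \theta_t\big]\le\frac{2\gamma}m\Big((1+O(\epsilon))\kappa-(1-O(\rho))\chi_2\Big).$$
Multiply by $\mathbf 1\{t<\tau\}$, take expectations and sum over $0\le t\le T$. The left side telescopes to a nonnegative number, since $\theta_0=0$. Therefore
$$\sum_{t=0}^T\mathbb E\big[\chi_2(p_t);\,t<\tau\big]\le(T+1)(1+O(\epsilon))\,\kappa .$$

Before $\tau$ we have $\chi_3=O(\rho)\chi_2$. At all times $\mathcal I\le3m^2$, so the times $t\ge\tau$ contribute at most $3m^2m^{-2A-3}\le m^{-2A}$ to $\langle\mathcal I\rangle$. This proves part 2. ∎

## D Proof of Proposition 5.3

Let $s\le1/(B\ell)$, and apply Lemma A.1 with $q\propto P_\theta e^{sL}$. The exponent $\sum_j\theta_{y_j}+sL$ is $3B$-Lipschitz. By (4) and (7), the normalizer is at most $1+s^2B\ell^2$. Using (3) and $\psi(\theta_T)\ge0$, we get
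$$\frac s2\,\bar\eta\le s^2B\ell^2+\frac1T\sum_{t<T}\mathbb E\log\frac{P_{\theta_t}(Z_t)}{P_{\theta_{t+1}}(Z_t)}+\delta_T. \tag{15}$$

Two shaped rewards in (1) differ by at most $1+2b\Delta_K\le2$. Hence $|W_i|\le2hN_i/B\le1$, and
$$\log\frac{P_\theta(Z)}{P_{\theta+W}(Z)}=-N^\top W+B\log\sum_ip_ie^{W_i}\le-(N-Bp)^\top W+B\sum_ip_iW_i^2 .$$
Since $\mathbb EN_i^2\le B^2p_i$, the last term has mean at most $4h^2BF\le4hF$.

The vector $N-Bp$ equals $\nabla_\theta\log P_\theta(Z)$. So the other term has mean $-\operatorname{div}_\theta\mathbb E_\theta W$. Differentiating $\mathbb E_\theta W_i=-2bh\,p_i\big((Kp)_i-p^\top Kp\big)$ gives
$$-\operatorname{div}_\theta\mathbb E_\theta W=2bh\sum_ip_i^2\Big[K_{ii}-(Kp)_i-3\big((Kp)_i-p^\top Kp\big)\Big]\le8bh\Delta_KF\le4hF .$$

The uniform policy minimizes $F$, so the average of $\mathbb EF(p_t)$ over $0\le t<T$ is at most $\langle F\rangle$. If $\langle F\rangle>1/2$, there is nothing to prove. Otherwise (2) gives $\bar\eta\ge h/2$, and (15) with $s=h/(8B\ell^2)$ becomes
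$$\frac{h^2}{64B\ell^2}\le8h\langle F\rangle+\delta_T .$$
Divide by $8h$. ∎
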